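# Sharp Bounds and Uniform Expansions for the Minimax Pointwise Redundancy of Memoryless Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give two results on the minimax pointwise redundancy of memoryless models, neither of which restricts the relation between the sequence length $n$ and the alphabet size $m$. First, one elementary formula is within $1/(12(m-1))$ nats of the redundancy for all $n\ge1$ and $m\ge2$, and the constant $1/12$ is optimal. The formula extends to a single expansion with remainder $O((n+m)^{-N})$ for any prescribed $N$. Second, we treat models in which the alphabet is divided into blocks of known probabilities. We determine their redundancy with error $O(1/n)$, uniformly in the number, sizes, and probabilities of the blocks. A special case answers two open questions of Szpankowski and Weinberger. The proofs use a comparison principle for Laplace integrals and a uniform local limit theorem.**

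***Index Terms*—Binomial sums, Laplace's method, large alphabet, local limit theorem, minimax pointwise redundancy, uniform asymptotics.**

## I. Introduction

When the alphabet of a source is large, the cost of universal coding depends jointly on its size $m$ and on the sequence length $n$. This dependence is usually described by separate formulas for separate growth rates of $m$. A given pair $(n,m)$, however, has no growth rate, and the errors of these formulas need not be small even within their own ranges. In this paper, we give estimates that hold for all pairs at once.

Let $\mathcal S$ be a family of distributions on sequences of length $n$. The pointwise redundancy of a probability assignment $Q$ at $x_1^n$ is $\sup_{P\in\mathcal S}\ln(P(x_1^n)/Q(x_1^n))$. Shtarkov [8] showed that its minimax value is

$$R_n^*(\mathcal S)=\ln\sum_{x_1^n}\sup_{P\in\mathcal S}P(x_1^n).\tag{1}$$

We work in nats and disregard the rounding of code lengths. For the family $\mathcal M_0$ of all memoryless models on $m$ symbols, we write $R_n^*(\mathcal M_0)=d_{n,m}=\ln D_{n,m}$.

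For constant $m$, precise asymptotics of $d_{n,m}$ appear in [9] and [12]. Orlitsky and Santhanam [5] found the leading terms for $m=o(n)$ and $n=o(m)$. Szpankowski and Weinberger [10, Theorem 1] obtained three expansions for $m\to\infty$, covering $m=o(n)$, $m=\alpha n+\ell$ with $\ell=o(n)$, and $n=o(m)$. The respective remainders are

$$O\Big(\frac{m^2}{n}+\frac1{\sqrt m}\Big),\qquad O\Big(\frac{|\ell|^3}{n^2}+\frac{|\ell|}n+\frac1{\sqrt n}\Big),\qquad O\Big(\frac{n^3}{m^2}+\frac1{\sqrt n}\Big),$$

and each of these bounds can diverge. Later, Yang and Barron [13] constructed nearly minimax codes by Poissonization and tilting. Drmota, Shamir, and Szpankowski [1] treated polytopes of distributions for constant $m$, as well as monotone distributions. Since $D_{n,m}$ is a value of a Kummer function, the expansion of Temme and Veling [11] also applies, in a range that keeps $m/n$ away from zero.

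Our first result, Theorem 1, replaces the three cases of [10] by one inequality with an optimal explicit constant. It also gives an expansion to all orders whose remainder vanishes as soon as either $n$ or $m$ grows.

Szpankowski and Weinberger also studied models in which some symbol probabilities are fixed [10, Theorem 2]. For $m=\Theta(n)$, they bounded the coefficient of the linear term and left its value open. For $m=o(n)$, they asked whether an $O(\log n)$ remainder could be removed. Our second result, Theorem 2, covers a larger class, with any number of blocks of known total probability. Corollary 1 specializes it to answer both questions.

Section II derives the integral on which the analysis rests. Section III states and discusses the results, and Section IV proves them.

## II. Background

Throughout, $s=m-1$. Let $T(z)=ze^{T(z)}$ be the tree function. We start from the identity ([9], [10, Lemma 1])

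$$D_{n,m}=\frac{n!}{n^n}[z^n](1-T(z))^{-m}.\tag{2}$$

The sum in the next lemma is known; see Mononen and Myllymäki [3].

*Lemma 1:* For $n\ge1$ and $m\ge2$,

$$D_{n,m}=\sum_{i=0}^n\binom ni\frac{\Gamma(s+i)}{\Gamma(s)\,n^i}=\frac1{\Gamma(s)}\int_0^\infty x^{s-1}e^{-x}\Big(1+\frac xn\Big)^ndx.\tag{3}$$

*Proof:* Substituting $z=te^{-t}$ in Cauchy's formula turns the coefficient in (2) into $[t^n]e^{nt}(1-t)^{-s}$, which gives the sum. The binomial theorem gives the integral. □

We use the integral to define $D_{k,m}$ and $d_{k,m}$ for real $k>0$, and we set $D_{0,m}=D_{k,1}=1$. Let

$$\gamma=\gamma(k,s)=\frac2{1+\sqrt{1+4k/s}},\qquad\text{so that}\qquad k\gamma^2=s(1-\gamma).\tag{4}$$

With $u(x)=-x-\ln(1-x)$, define

$$\Phi(k,s)=\min_{0<x<1}\{ku(x)-s\ln x\}=ku(\gamma)-s\ln\gamma,\tag{5}$$

and set $\Phi(0,s)=0$ by continuity.

Let $\omega(x)=\ln\Gamma(x)-(x-\frac12)\ln x+x-\frac12\ln2\pi$ be the remainder in Stirling's formula. Binet's formula

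$$\omega(x)=2\int_0^\infty\frac{\arctan(y/x)}{e^{2\pi y}-1}\,dy$$

shows that $0<\omega(x)<1/(12x)$, that $\omega(x)\le\omega(x/2)\le2\omega(x)$, and that $12x\,\omega(x)\to1$ as $x\to\infty$.

For $0\le\gamma\le1$, put

$$f_\gamma(t)=\int_0^t\Big(\frac{e^{2y}}{1-\gamma+\gamma e^y}-1\Big)dy,\qquad J(s,\gamma)=\sqrt{\frac{s(2-\gamma)}{2\pi}}\int_{-\infty}^\infty e^{-sf_\gamma(t)}dt.\tag{6}$$

Substitute $x=(s/\gamma)e^t$ in (3), with $k$ in place of $n$. By (4), the exponent $s\ln x-x+k\ln(1+x/k)$ equals $s\ln s-s+\Phi(k,s)$ at $t=0$, and its derivative in $t$ is $-sf_\gamma'(t)$. This gives the exact formula

$$d_{k,m}=\Phi(k,s)-\tfrac12\ln(2-\gamma)+\varepsilon(s,\gamma),\qquad\varepsilon(s,\gamma):=\ln J(s,\gamma)-\omega(s).\tag{7}$$

The extreme cases of (6) are $f_1(t)=e^t-1-t$ and $f_0(t)=\frac12f_1(2t)$. They lead to gamma integrals, with $J(s,1)=e^{\omega(s)}$ and $J(s,0)=e^{\omega(s/2)}$. Since $1-\gamma+\gamma e^y$ lies between $1$ and $e^y$, we have $f_1\le f_\gamma\le f_0$. Hence

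$$\frac{e^{\omega(s/2)}}{\sqrt2}\le\frac{J(s,\gamma)}{\sqrt{2-\gamma}}\le e^{\omega(s)},\tag{8}$$

and, for all $k\ge0$,

$$\Phi(k,s)-\tfrac12\ln2\le d_{k,m}\le\Phi(k,s).\tag{9}$$

## III. Main Results

### A. Model Family $\mathcal M_0$

The expansion uses two sequences of coefficients. The first consists of the classical Laplace coefficients [4]. Let $\mathcal N$ be a centered normal variable of variance $1/(2-\gamma)$, and define $c_j(\gamma)$ by the identity of formal series

$$\sum_{j\ge1}\frac{c_j(\gamma)}{s^j}=\ln\mathbf E\exp\Big(-\sum_{l\ge3}\frac{f_\gamma^{(l)}(0)}{l!}\,s^{1-l/2}\mathcal N^l\Big)-\omega(s),\tag{10}$$

in which $\omega(s)$ stands for Stirling's series. Each $c_j$ is a polynomial divided by a power of $2-\gamma$. For example,

$$c_1(\gamma)=\frac{1-\gamma}{12}\Big(1+\frac{\gamma(1-3\gamma)}{(2-\gamma)^3}\Big).$$

We write $c_{j,i}=[\gamma^i]c_j(\gamma)$.

The second sequence is $b_i(s)=\partial_\gamma^i\varepsilon(s,0)/i!$. As shown in Section IV, for $i\ge1$ this is a polynomial in $s$, $1/s$, and $\rho_s=\sqrt{2/s}\,\Gamma(\frac{s+1}2)/\Gamma(\frac s2)$. The first two are

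$$b_0(s)=\omega(s/2)-\omega(s),\qquad b_1(s)=\frac{(s+1)\rho_s-s}3-\frac14.\tag{11}$$

*Theorem 1:* Let $n\ge1$, $m\ge2$, and $\gamma=\gamma(n,s)$, and define

$$F_{n,m}=-(m-1)\ln\gamma-n\ln(1-\gamma)-n\gamma-\tfrac12\ln(2-\gamma).$$

i) We have

$$0\le F_{n,m}+b_0(s)-d_{n,m}\le\min\Big\{\omega(s/2),\ \frac14\sqrt{\frac sn}\Big\}.\tag{12}$$

Consequently,

$$|d_{n,m}-F_{n,m}|<\frac1{12(m-1)},\tag{13}$$

and $1/12$ cannot be replaced by a smaller constant.

ii) For every integer $N\ge1$,

$$d_{n,m}=F_{n,m}+\sum_{j=1}^{N-1}\frac{c_j(\gamma)}{s^j}+\sum_{i=0}^{2N-1}\gamma^i\Big(b_i(s)-\sum_{j=1}^{N-1}\frac{c_{j,i}}{s^j}\Big)+O\Big(\frac1{(n+m)^N}\Big),\tag{14}$$

where the implied constant depends only on $N$. In particular,

$$d_{n,m}=F_{n,m}+b_0(s)+\gamma\,b_1(s)+O\Big(\frac1{n+m}\Big).\tag{15}$$

### B. Discussion of Theorem 1

*Significance and Related Work:* Inequality (13) is a guarantee for each individual pair $(n,m)$. For $n=10^8$ and $m=10^6$, it determines $d_{n,m}$ within $10^{-7}$, whereas the quantity $m^2/n$ in the remainder of [10] equals $10^4$. For small alphabets, the second bound in (12) gives an explicit vanishing error.

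In Kummer's notation, (3) reads $D_{n,m}=n^sU(s,s+n+1,n)$. The terms $F_{n,m}$ and $c_1(\gamma)/s$ agree with the specialization of [11, Theorem 4.1], and we do not claim their form as new. The saddle point in [11] is $t_0=1-\gamma$, and [11, Sec. 3.2] excludes $t_0\to1$, which is the whole range $m=o(n)$. What Theorem 1 adds is the sharp inequality and an expansion valid without any restriction on $(n,m)$.

*Convergence:* It is observed in [10] that no fixed truncation in powers of $\sqrt{m/n}$ has a vanishing error for all sublinear $m$. The function $F_{n,m}$ sums these powers. What remains has one expansion for large $s$ and another for small $\gamma$. Formula (14) adds the two and subtracts their common part, as in the method of matched expansions. Its error is the product $s^{-N}\gamma^{2N}$ of the two separate errors.

### C. Model Families With Known Block Probabilities

Consider an alphabet partitioned as $\mathcal A_1\cup\dots\cup\mathcal A_r\cup\mathcal B$, where $r\ge1$ and $|\mathcal A_j|=m_j=s_j+1\ge2$. Block $\mathcal A_j$ has known probability $p_j>0$, and the distribution within it is arbitrary. Every symbol of $\mathcal B$ has a known probability, and these sum to $q=1-\sum_jp_j\ge0$. Let $\widetilde d_n=\ln\widetilde D_n$ be the value of (1) for this memoryless family. For $r=1$, we recover $\mathcal M_0$ when $q=0$ and the constrained family of [10] when $q>0$.

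The likelihood is maximized separately in each block. Grouping sequences by their block counts, as in [10, Lemma 3], gives

$$\widetilde D_n=\sum_{l_0+\dots+l_r=n}\binom n{l_0,\dots,l_r}q^{l_0}\prod_{j=1}^rp_j^{l_j}D_{l_j,m_j}.\tag{16}$$

Define

$$\Psi=\min_{x\in(0,1)^r}\Big\{n\ln\Big(q+\sum_{j=1}^r\frac{p_je^{-x_j}}{1-x_j}\Big)-\sum_{j=1}^rs_j\ln x_j\Big\}.\tag{17}$$

The objective is strictly convex and tends to infinity at the boundary, so it has a unique minimizer $(\gamma_1,\dots,\gamma_r)$. Put

$$Z=q+\sum_{j=1}^rp_je^{u(\gamma_j)},\qquad k_0=\frac{nq}Z,\qquad k_j=\frac{np_je^{u(\gamma_j)}}Z,\qquad V=n-\sum_{j=1}^r\frac{k_j\gamma_j^2}{2-\gamma_j+\gamma_j^2}.$$

Then $k_0+\dots+k_r=n$ and $n/2\le V\le n$. The stationarity conditions for (17) say that $\gamma_j=\gamma(k_j,s_j)$. Finally, let

$$E_m(x)=\sum_{l\ge0}D_{l,m}\frac{x^l}{l!},\qquad\Lambda(\theta)=qe^\theta+\sum_{j=1}^r\ln E_{m_j}(p_je^\theta).$$

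The series is entire because $D_{l,m}\le m^l$.

*Theorem 2:* The following statements hold for every family of the above form. All implied constants are absolute.

i) For all $n\ge1$,

$$\Psi-\big(1+\tfrac12\ln2\big)r\le\widetilde d_n\le\Psi.\tag{18}$$

ii) The equation $\Lambda'(\theta_*)=n$ has a unique solution. For $n$ larger than an absolute constant,

$$\widetilde d_n=n\ln\frac ne+\Lambda(\theta_*)-n\theta_*-\frac12\ln\frac{\Lambda''(\theta_*)}n+O\Big(\frac1n\Big).\tag{19}$$

iii) For all $n\ge1$,

$$\widetilde d_n=\Psi-\frac12\ln\frac Vn+\sum_{j=1}^r\Big[b_0(s_j)+\gamma_jb_1(s_j)-\frac12\ln(2-\gamma_j+\gamma_j^2)\Big]+O\Big(\sum_{j=1}^r\frac1{k_j}\Big).\tag{20}$$

*Corollary 1:* Let $r=1$, and drop the block index. Uniformly in $n\ge1$, $m\ge2$, and $0<p\le1$,

$$\widetilde d_n=\Psi-\frac12\ln\Big(2-\gamma+\frac{q\gamma^2}Z\Big)+b_0(s)+\gamma\,b_1(s)+O\Big(\frac1{np}\Big).\tag{21}$$

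For fixed $p$, this has the following consequences.

i) If $m=o(n)$ and $\delta=\sqrt{s/(np)}$, then

$$\widetilde d_n=\frac s2\ln\frac{enp}s-\frac{\ln2}2+b_0(s)+\Big(\frac s3+\frac14+b_1(s)\Big)\delta+\frac{qs^2}{8np}+O(s\delta^3+\delta^2).\tag{22}$$

ii) If $\alpha=m/n$ stays in a compact subset of $(0,\infty)$, then

$$\widetilde d_n=nK(\alpha)-\frac12\ln\Big(\frac{2-x_\alpha}{x_\alpha^2}+\frac q{q+pe^{u(x_\alpha)}}\Big)+O\Big(\frac1n\Big),\tag{23}$$

where $x_\alpha$ attains

$$K(\alpha)=\min_{0<x<1}\Big\{\ln\Big(q+\frac{pe^{-x}}{1-x}\Big)-\alpha\ln x\Big\}.\tag{24}$$

iii) If $n=o(m)$, then

$$\widetilde d_n=n\ln\frac{pm}n+\Big(\frac32+\frac{eq}p\Big)\frac{n^2}m+O\Big(\frac{n^3}{m^2}+\frac1n\Big).\tag{25}$$

### D. Discussion of Theorem 2

*The Two Open Questions:* Equation (24) identifies the coefficient left undetermined in [10, Theorem 2(ii)]. It is noted there that this coefficient might differ from that of $d_{np,m}$, which is $\min_x\{pu(x)-\alpha\ln x\}$. For $0<p<1$ it is always strictly larger, because $\ln(q+pe^u)>pu$ for $u>0$.

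Next, $b_0(s)$ and $b_1(s)$ are $O(1/s)$, and $\delta\le1/s+s\delta^2$. Thus (22) gives, throughout the range $m=o(n)$,

$$\widetilde d_n=\frac{m-1}2\ln\frac{np}m+\frac m2-\frac{\ln2}2+\frac m3\sqrt{\frac m{np}}+O\Big(\frac1m+\frac{m^2}n\Big).$$

The $O(\log n)$ term in [10, eq. (25)] can therefore be removed, provided the leading factor is written as $(m-1)/2$. The unexpanded formula (21) is stronger: for fixed $p$, it reduces the remainder in every case of [10, Theorem 2], including those of size $o(n)$ and $O(n)$, to $O(1/n)$.

*Many Blocks:* Theorem 2 covers any number of unknown sources interleaved at known rates, or equivalently a joint distribution with one known marginal. By (18), the convex program (17) is always accurate to two bits per block. Formula (20) is useful when the blocks are well sampled. Formula (19) keeps its accuracy even when $r$ exceeds $n$ and most blocks never occur.

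Poissonization and tilting, which underlie (19), were applied to this subject in [13]. That paper also considers two groups of symbols with prescribed empirical counts. Here the probabilities are prescribed, and all counts contribute to (16).

## IV. Proofs of Main Theorems

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### A. Proof of Theorem 1

For a smooth function $f$ on $\mathbb R$ with $f(0)=f'(0)=0$ and $f''>0$, define

$$Q_f=\frac{5(f''')^2-3f''f''''}{9\,(f'')^{8/3}f''(0)^{1/3}}.$$

Up to sign and normalization, this is the affine curvature of the graph of $f$. Its numerator occurs in Schaaf's criterion for monotone periods [7], and related area comparisons are given by Howard [2]. We need a comparison at equal heights.

*Lemma 2:* Let $f$ and $\tilde f$ be two such functions. Suppose that $Q_f(t)\le Q_{\tilde f}(\tilde t)$ whenever $t\tilde t>0$ and $f(t)=\tilde f(\tilde t)$. Then, for all $s>0$,

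$$\sqrt{f''(0)}\int_{\mathbb R}e^{-sf}\le\sqrt{\tilde f''(0)}\int_{\mathbb R}e^{-s\tilde f}.$$

*Proof:* The hypothesis and conclusion are invariant under rescaling the argument of either function, so assume $f''(0)=\tilde f''(0)=1$. For $h>0$, let $t_-(h)<0<t_+(h)$ solve $f(t)=h$, and let $Y_\pm(h)$ be the value of $\frac12(f')^2(f'')^{-2/3}$ at $t_\pm(h)$. Differentiation gives

$$\frac{dY_\pm}{dh}=(f'')^{1/3}-\tfrac13f'f'''(f'')^{-5/3},\qquad\frac{d^2Y_\pm}{dh^2}=Q_f(t_\pm(h)).$$

As $h\to0$, we have $Y_\pm\to0$ and $Y_\pm'\to1$. The same holds for $\tilde f$, so $0<Y_\pm\le\tilde Y_\pm$. The width $L=t_+-t_-$ therefore satisfies

$$L''=-(2Y_+)^{-3/2}-(2Y_-)^{-3/2}\le\tilde L''.$$

Moreover, $t_\pm(h)=\tau(\pm\sqrt{2h})$, where $\tau$ is the inverse of $\operatorname{sgn}(t)\sqrt{2f(t)}$. This inverse is smooth, with $\tau'(0)=1$. Hence $L'(h)=\sqrt{2/h}+O(\sqrt h)$, and both $L-\tilde L$ and its derivative vanish as $h\to0$. It follows that $L\le\tilde L$. To conclude, use $\int e^{-sf}=s\int_0^\infty L(h)e^{-sh}dh$. □

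*Lemma 3:* For $s>0$ and $0\le\gamma\le1$, we have $1\le J(s,\gamma)\le e^{\omega(s/2)}$.

*Proof:* The endpoints were evaluated in Section II, so let $0<\gamma<1$ and $f=f_\gamma$. Define the functions of $t$

$$y=\frac{\gamma e^t}{1-\gamma+\gamma e^t},\qquad g=2-y,\qquad w=1+f'=\frac{e^ty}\gamma.$$

Then $y'=y(1-y)$ and $w'=wg$, so

$$f''=wg,\qquad f'''=w(g^2-y'),\qquad f''''=w\big(g^3-3gy'-(1-2y)y'\big).$$

Substitution yields

$$Q_f=\frac{2g^{4/3}R}{9w^{2/3}(2-\gamma)^{1/3}},\qquad R=1+\frac{y(1-y)(1-3y)}{g^4}.\tag{26}$$

Since $R\ge1/2$ and $Q_{t^2/2}=0$, Lemma 2 applied to the pair $(t^2/2,f)$ gives $J\ge1$.

For the upper bound, we compare $f$ with $f_0$. First,

$$R\le1+y/6\le(2/g)^{1/3}.$$

The first inequality is immediate for $y\ge1/3$ and follows from $g^4>6$ otherwise.

Let $t\tilde t>0$ and $f(t)=f_0(\tilde t)=h$, and put $\tilde w=e^{2\tilde t}$. Then $Q_{f_0}(\tilde t)=\frac49\tilde w^{-2/3}$, so

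$$\Big(\frac{Q_f(t)}{Q_{f_0}(\tilde t)}\Big)^3\le\Big(\frac{\tilde w}w\Big)^2\Big(\frac g2\Big)^3\frac2{2-\gamma}.\tag{27}$$

To bound $\tilde w/w$, let $\psi(x)=x-1-\ln x$. Since $(\psi(w))'=gf'$,

$$\psi(w(t))=\int_0^tgf',\qquad\psi(\tilde w)=2h.\tag{28}$$

CASE $t>0$. The function $g$ decreases, so $\psi(w)\ge gh$. By convexity,

$$\psi\big(\tfrac g2\tilde w+1-\tfrac g2\big)\le\tfrac g2\psi(\tilde w)=gh\le\psi(w).$$

As $\psi$ increases on $[1,\infty)$, we get $w\ge g\tilde w/2$. The right-hand side of (27) is then at most $g/(2-\gamma)\le1$.

CASE $t<0$. Now $w$ and $\tilde w$ are less than $1$, and (28) gives

$$\psi(\tilde w)-\psi(w)=\int_t^0y(1-w)\ge0.$$

Thus $\tilde w\le w$, and the left-hand side is at most $\ln(w/\tilde w)$. On the negative axis, $w\le y/\gamma\le1$ and $y\ge y'$. With $\nu=y(t)/\gamma$, it follows that

$$\ln\frac w{\tilde w}\ge\int_{y(t)}^\gamma\Big(1-\frac x\gamma\Big)dx=\frac\gamma2(1-\nu)^2.$$

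Also, $\ln(g/2)\le-\gamma\nu/2$, and $\ln\frac2{2-\gamma}\le\gamma\ln2$ by convexity. The logarithm of the right-hand side of (27) is therefore at most

$$\gamma\big[\ln2-(1-\nu)^2-\tfrac32\nu\big]\le\gamma\big(\ln2-\tfrac{15}{16}\big)<0.$$

Lemma 2 now gives $J(s,\gamma)\le J(s,0)=e^{\omega(s/2)}$. □

We can now prove part (i). By (7), the middle expression in (12) equals $\omega(s/2)-\ln J$, which lies in $[0,\omega(s/2)]$ by Lemma 3. By (8), it is also at most

$$\frac12\ln\frac2{2-\gamma}\le\frac\gamma{2(2-\gamma)}=\frac12\sqrt{\frac s{s+4n}}\le\frac14\sqrt{\frac sn}.$$

This proves (12). Hence $-\omega(s)\le d_{n,m}-F_{n,m}\le b_0(s)\le\omega(s)$, which gives (13). For fixed $s$, the difference tends to $b_0(s)$ as $n\to\infty$. Since $12s\,b_0(s)\to1$ as $s\to\infty$, the constant is optimal.

Part (ii) requires a Laplace expansion that can be differentiated in $\gamma$. Call a function $O^*(s^{-N})$ if, for each $i\ge0$, its image under $(1-\gamma)^i\partial_\gamma^i$ is $O(s^{-N})$ uniformly in $s\ge1$ and $0\le\gamma<1$.

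*Lemma 4:* For every $N\ge1$, we have $\varepsilon(s,\gamma)=\sum_{j=1}^{N-1}c_j(\gamma)s^{-j}+O^*(s^{-N})$.

*Proof:* Split the integral defining $J$ with a smooth cutoff $\phi(t)$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $i\ge1$,

$$\partial_\gamma^if_\gamma'(t)=\frac{i!\,(1-e^t)^ie^{2t}}{(1-\gamma+\gamma e^t)^{i+1}}.$$

For $t\le0$, we have $1-\gamma+\gamma e^t\ge\max(1-\gamma,e^t)$. Thus $(1-\gamma)^i|\partial_\gamma^if_\gamma'|$ is at most $i!\,e^t$ for $t\le0$, and it is at most $i!\,e^{(i+2)t}$ for $t\ge0$. Integration gives

$$(1-\gamma)^i|\partial_\gamma^if_\gamma(t)|\le i!\max(1,e^{(i+2)t}).$$

For $|t|\ge1$, we have $e^{-sf_\gamma}\le e^{-(s-1)/e}e^{-f_1}$. The part of $J$ with weight $1-\phi$ is therefore $O^*(s^{-N})$ for every $N$.

In the other part, substitute $t=\tau_\gamma(\zeta)$, where $\zeta=\operatorname{sgn}(t)\sqrt{2f_\gamma(t)}$. Since $f_\gamma$ is jointly smooth and $f_\gamma''>0$ on $[0,1]\times\mathbb R$, this substitution is jointly smooth. The result is $\mathbf E\,a(\gamma,\mathcal N_0/\sqrt s)$, where $\mathcal N_0$ is standard normal and

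$$a(\gamma,\zeta)=\sqrt{2-\gamma}\,\phi(\tau_\gamma(\zeta))\,\tau_\gamma'(\zeta).$$

This function is smooth and compactly supported on $[0,1]\times\mathbb R$, and $a(\gamma,0)=1$. Apply Taylor's formula in $\zeta$, with remainder $O(\zeta^{2N})$, to each $\partial_\gamma^ia$. The odd moments vanish, so

$$J=1+\sum_{j=1}^{N-1}a_j(\gamma)s^{-j}+O^*(s^{-N}),$$

with each $a_j$ smooth on $[0,1]$.

By Lemma 3, $0\le J-1\le1$. On this interval, $\ln(1+x)$ is its Taylor polynomial of degree $N-1$ plus $x^N$ times a smooth function. The product and chain rules then give an expansion of the same type for $\ln J$, from which we subtract Stirling's series. For fixed $\gamma$, uniqueness of asymptotic expansions identifies the coefficients with the Laplace coefficients (10). □

Let $R_N(s,\gamma)$ be the remainder in Lemma 4. The sum over $i$ in (14) is its Taylor polynomial of degree $2N-1$ at $\gamma=0$. For $\gamma\le1/2$, Taylor's theorem bounds their difference by $O(\gamma^{2N}s^{-N})$. The same bound holds for $\gamma>1/2$, because $R_N$ and its Taylor coefficients are $O(s^{-N})$. Finally, (4) gives

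$$\frac{\gamma^2}s=\frac{1-\gamma+\gamma^2}{n+s}\le\frac2{n+m}.$$

This proves (14), in fact for all real $n>0$.

It remains to compute the $b_i$. At $\gamma=0$, every derivative $\partial_\gamma^if_\gamma$ with $i\ge1$ is a polynomial in $e^t$. Under the density proportional to $e^{-sf_0}$, the mean of $e^{lt}$ is $(2/s)^{l/2}\Gamma(\frac{s+l}2)/\Gamma(\frac s2)$. This is a polynomial in $1/s$, multiplied by $\rho_s$ when $l$ is odd. Differentiating $\ln J$ therefore gives the stated form of $b_i$. In particular, $\partial_\gamma f_\gamma|_{\gamma=0}=e^{2t}/2-e^{3t}/3-1/6$ gives (11). □

### B. Proof of Theorem 2

Fix $s$, write $\Phi(k)=\Phi(k,s)$, and put $\beta(k)=d_{k,m}-\Phi(k)$. From (4), $k\,\partial\gamma/\partial k=-\gamma(1-\gamma)/(2-\gamma)$. Together with (5), (7), and Lemma 4 for $N=1$, this gives, uniformly in $s$,

$$\begin{gathered}\Phi'(k)=u(\gamma),\qquad\Phi''(k)=-\frac{\gamma^2}{(2-\gamma)k}\in\Big[-\frac1k,0\Big],\\ \Phi'''(k)=O(k^{-2}),\quad\Phi''''(k)=O(k^{-3}),\quad\beta'(k)=O(k^{-1}),\quad\beta''(k)=O(k^{-2}).\end{gathered}\tag{29}$$

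*Part (i):* Let $(L_0,\dots,L_r)$ be multinomial with $n$ trials and probabilities $k_j/n$. Then (16) becomes

$$\widetilde D_n=Z^n\,\mathbf E\prod_{j=1}^rD_{L_j,m_j}e^{-L_ju(\gamma_j)}.\tag{30}$$

By (9) and (5), the $j$th factor is at most $\gamma_j^{-s_j}$. This proves the upper bound.

By (29), $\Phi(l,s_j)+l\ln l$ is convex on $[0,\infty)$. Using also $\ln x\le x-1$, we obtain

$$\mathbf E\,\Phi(L_j,s_j)-\Phi(k_j,s_j)\ge-\mathbf E\Big[L_j\ln\frac{L_j}{k_j}\Big]\ge-\frac{\operatorname{Var}L_j}{k_j}\ge-1.$$

Jensen's inequality in (30), with the lower bound in (9), now gives the lower bound in (18).

For the other two parts, we first study a single block. Given $m\ge1$ and $x>0$, let $X$ have the distribution

$$\Pr\{X=l\}=\frac{W_l}{E_m(x)},\qquad W_l=D_{l,m}\frac{x^l}{l!},\tag{31}$$

with $W_l=0$ for $l<0$. Denote its mean, variance, and third cumulant by $\mu$, $\sigma^2$, and $\kappa$, and set

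$$\chi(t)=\mathbf Ee^{\mathrm it(X-\mu)},\qquad\hat\chi(t)=e^{-\sigma^2t^2/2-\mathrm i\kappa t^3/6}.$$

Define $k$ by $x=ke^{-u(\gamma)}$ with $\gamma=\gamma(k,s)$. This is possible because the right-hand side increases from $0$ to $\infty$ with $k$. Put $v=k(2-\gamma)/(2-\gamma+\gamma^2)$, so that $k/2\le v\le k$. For $m=1$, the variable $X$ is Poisson, and we read $\gamma$, $\Phi$, $\beta$, and $s\ln\gamma$ as zero.

*Lemma 5:* The following hold uniformly in $m$ and $x$.

a) We have $\mu=k+O(1)$, $\sigma^2=v+O(1)$, and

$$\ln E_m(x)=k-s\ln\gamma+\beta(k)+\tfrac12\ln(v/k)+O(1/k).$$

b) We have $c\mu\le\sigma^2\le C\mu$ and $|\kappa|\le C\mu$.

c) For $|t|\le\pi$,

$$|\chi(t)-\hat\chi(t)|\le C\mu t^4,\qquad\max\{|\chi(t)|,|\hat\chi(t)|\}\le(1+c\mu t^2)^{-1/2}.$$

d) For every integer $l$,

$$\Pr\{X=l\}=\frac1{2\pi}\int_{-\pi}^\pi\hat\chi(t)e^{-\mathrm it(l-\mu)}dt+O(\mu^{-3/2}).$$

*Proof:* Let $\bar k$ be a sufficiently large absolute constant.

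CASE $k>\bar k$. Put $A(l)=\Phi(l)+l\ln(ex/l)$. By (29),

$$A(k)=k-s\ln\gamma,\qquad A'(k)=0,\qquad A''(k)=-1/v,\qquad A''(l)\le-1/l.$$

For $l\ge1$, Stirling's formula reads $W_l=e^{A(l)+\beta(l)-\omega(l)}/\sqrt{2\pi l}$. By (9), $W_l\le e^{A(l)}$ for all $l\ge0$.

Let $y=(l-k)/\sqrt v$ and $H=e^{A(k)+\beta(k)}\sqrt{v/k}$. We claim that there are real $\alpha_1,\alpha_3=O(k^{-1/2})$ such that, for all integers $l$,

$$\frac{W_l}H=\frac{e^{-y^2/2}}{\sqrt{2\pi v}}(1+\alpha_1y+\alpha_3y^3)+O(k^{-3/2}e^{-2|y|}).\tag{32}$$

For $|y|\le k^{1/6}$, Taylor's formula and (29) give

$$\ln\frac{\sqrt{2\pi v}\,W_l}H=-\frac{y^2}2+\alpha_1y+\alpha_3y^3+O\Big(\frac{1+y^4}k\Big).$$

The terms after the first are bounded, so exponentiation gives (32) with error $O(k^{-3/2}(1+y^6)e^{-y^2/2})$. At $|y|=k^{1/6}$, we have $A(l)-A(k)\le-y^2/8$. By concavity, $A(l)-A(k)\le-k^{1/6}|y|/8$ beyond these points. There, both $W_l/H$ and the main term of (32) are absorbed by the error. This proves the claim.

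Let $P(\xi)=(\alpha_1+3\alpha_3)\xi+\alpha_3\xi^3$ and $G(\xi)=e^{\xi^2/2}(1+P(\xi))$. Multiply (32) by $e^{\xi y}$ and sum over $l$, where $|\Re\xi|\le1$ and $|\Im\xi|\le\pi\sqrt v$. The errors sum to $O(1/k)$. By Poisson summation, the main terms give $G(\xi)$ plus terms of modulus $|G(\xi+2\pi\mathrm ij\sqrt v)|$ for $j\ne0$, whose total is $O(e^{-ck})$. Taking $\xi=0$ yields $E_m(x)=H(1+O(1/k))$, which is the last assertion of (a). For general $\xi$ in this region, we obtain

$$M(\xi):=\mathbf Ee^{\xi(X-k)/\sqrt v}=G(\xi)+O(1/k).\tag{33}$$

On the unit disk, therefore, $\ln M=\xi^2/2+P(\xi)+O(1/k)$. The cubic Taylor polynomial of $\ln M$ is

$$S(\xi)=\frac{\mu-k}{\sqrt v}\xi+\frac{\sigma^2}{2v}\xi^2+\frac\kappa{6v^{3/2}}\xi^3.$$

By Cauchy's estimates, its coefficients differ from those of $\xi^2/2+P$ by $O(1/k)$. This proves (b) and the rest of (a). The maximum principle also gives $M-e^S=O(|\xi|^4/k)$ on the disk.

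On the imaginary axis, the odd terms of $S$ and $P$ are imaginary. Comparing both $e^S$ and $G$ with $e^{\xi^2/2+P}$ gives

$$|e^{S(\xi)}-G(\xi)|\le Ck^{-1}e^{-|\xi|^2/8}.\tag{34}$$

For $\xi=\mathrm it\sqrt v$, the functions $\chi(t)$ and $\hat\chi(t)$ are $M(\xi)$ and $e^{S(\xi)}$ multiplied by $e^{\mathrm it(k-\mu)}$. Thus, for $|t|\le\pi$,

$$|\chi-\hat\chi|\le Ck^{-1}\min(1,|\xi|^4),\qquad|\hat\chi|\le e^{-|\xi|^2/4}.$$

This gives the first bound in (c). For the second, note that

$$(1+a^2/4)^{-1/2}-e^{-a^2/4}\ge c\min(a^2,1/a)\qquad(a>0).$$

For $a\le\pi\sqrt k$ and $\bar k$ large, the right-hand side exceeds $Ck^{-1}\min(1,a^4)$.

Finally, the main term of (32) equals $\frac1{2\pi}\int_{\mathbb R}G(\mathrm it\sqrt v)e^{-\mathrm it(l-k)}dt$. By (34), replacing $G$ with $e^S$ costs $O(k^{-3/2})$. Restricting the integral to $[-\pi,\pi]$ costs $O(e^{-ck})$. This proves (d).

CASE $k\le\bar k$. The quantity $\lambda=mx$ is bounded. Indeed, $\lambda=k$ for $m=1$, and otherwise $\lambda=mk^2\gamma^2e^\gamma/s\le2ek^2$. Since $W_0=1$, $W_1=\lambda$, and $W_l\le\lambda^l/l!$, we have

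$$\pi_0:=\Pr\{X=0\}\ge c,\qquad\pi_1:=\Pr\{X=1\}\ge c\lambda,\qquad\mathbf EX^4\le C\lambda.$$

Together with $\sigma^2\ge\pi_0\pi_1$, these imply $\mu=\Theta(\lambda)$ and (b). All terms in (a) are bounded, because $0\le-s\ln\gamma\le k\gamma$. This proves (a), and (d) holds because $\mu$ is bounded.

The functions $\chi$ and $\hat\chi$ agree to third order at zero, and their fourth derivatives are $O(\mu)$ on $[-\pi,\pi]$. Also,

$$|\chi(t)|^2\le1-2\pi_0\pi_1(1-\cos t)\le(1+c\mu t^2)^{-1}.$$

The same bound for $\hat\chi$ follows from (b). This proves (c). □

*Part (ii):* Set $m_0=1$ and $p_0=q$, omitting this index if $q=0$. Let $X_j$ be independent variables of the form (31) with parameters $(m_j,p_je^\theta)$, and let $\Sigma=\sum_jX_j$. Its first three cumulants are $\Lambda'$, $\Lambda''$, and $\Lambda'''$. By Lemma 5(b),

$$c\Lambda'\le\Lambda''\le C\Lambda',\qquad|\Lambda'''|\le C\Lambda'.\tag{35}$$

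In particular, $(\ln\Lambda')'\ge c$, so $\theta_*$ exists and is unique. Take $\theta=\theta_*$, so that $\sum_j\mu_j=n$. By (16),

$$\widetilde D_n=n!\,e^{\Lambda(\theta_*)-n\theta_*}\Pr\{\Sigma=n\}.\tag{36}$$

We claim that

$$\Pr\{\Sigma=n\}=\frac1{2\pi}\int_{-\pi}^\pi\prod_j\hat\chi_j(t)\,dt+O(n^{-3/2}).\tag{37}$$

By Fourier inversion, the same formula holds exactly with $\chi_j$ in place of $\hat\chi_j$.

Suppose first that every $\mu_j\le n/8$. Concavity gives

$$\ln(1+c\mu_jt^2)\ge\frac{8\mu_j}n\ln(1+cnt^2/8).$$

Replace the factors $\chi_j$ by $\hat\chi_j$ one at a time. At each step, the other factors have total mean at least $7n/8$. By Lemma 5(c),

$$\Big|\prod_j\chi_j-\prod_j\hat\chi_j\Big|\le Cnt^4(1+cnt^2/8)^{-7/2},$$

whose integral is $O(n^{-3/2})$.

Suppose instead that $\mu_i>n/8$ for some $i$. Condition on the other variables and apply Lemma 5(d) to $X_i$. This replaces $\chi_i$ by $\hat\chi_i$ at a cost of $O(n^{-3/2})$. Replacing the remaining factors changes the integrand by at most $Cnt^4|\hat\chi_i(t)|\le Cnt^4e^{-cnt^2}$, which again has integral $O(n^{-3/2})$. This proves (37).

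The real part of the integrand in (37) is $e^{-\Lambda''t^2/2}\cos(\Lambda'''t^3/6)$, and the cosine is $1+O(n^2t^6)$ by (35). Hence

$$\Pr\{\Sigma=n\}=\frac{1+O(1/n)}{\sqrt{2\pi\Lambda''(\theta_*)}}.$$

Substituting in (36) and applying Stirling's formula proves (19).

*Part (iii):* Let $\eta=\sum_{j=1}^r1/k_j$. By the Cauchy–Schwarz inequality, $\eta\ge r^2/n$. Fix a small absolute constant $c_*>0$. If $r>c_*n$, then $r=O(\eta)$. In this case (20) follows from (18), because its explicit terms other than $\Psi$ are $O(r)$.

Assume now that $r\le c_*n$. Then $n\ge1/c_*$, so (19) applies. At $\theta_0=\ln(n/Z)$, the parameter $k$ of Lemma 5 for block $j$ is exactly $k_j$. Apply Lemma 5(a) to the blocks $j\ge1$, and use the exact Poisson values for $j=0$. With (7), this gives

$$\Lambda'(\theta_0)=n+O(r),\qquad\Lambda''(\theta_0)=V+O(r),$$

$$\Lambda(\theta_0)=n+\sum_{j=1}^r\Big[\varepsilon(s_j,\gamma_j)-s_j\ln\gamma_j-\tfrac12\ln(2-\gamma_j+\gamma_j^2)\Big]+O(\eta).$$

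For $c_*$ small, $\ln(\Lambda'(\theta_0)/n)=O(r/n)$, so (35) gives $\theta_*-\theta_0=O(r/n)$. Between these two points, $\Lambda''=O(n)$ and $(\ln\Lambda'')'=O(1)$. Therefore

$$\Lambda(\theta_*)-n\theta_*=\Lambda(\theta_0)-n\theta_0+O(r^2/n),\qquad\ln\Lambda''(\theta_*)=\ln V+O(r/n).$$

Insert these in (19), and recall that $\Psi=n\ln Z-\sum_js_j\ln\gamma_j$. Finally, (15) at the real length $k_j$ gives

$$\varepsilon(s_j,\gamma_j)=b_0(s_j)+\gamma_jb_1(s_j)+O(1/k_j).$$

This proves (20). □

### C. Proof of Corollary 1

For $r=1$, we have $k\ge np$ and $(2-\gamma+\gamma^2)V/n=2-\gamma+q\gamma^2/Z$. Thus (20) gives (21). In the three cases below, we use $k\gamma^2=s(1-\gamma)$ and the bounds $b_0(s),b_1(s)=O(1/s)$ from Lemma 4.

CASE $m=o(n)$. Here $\gamma\le\delta$ and $k=np(1+O(\delta^2))$. Hence $\gamma=\delta y$ with $y=1-\delta/2+O(\delta^2)$. Since

$$\ln Z=p\Big[\frac{\gamma^2}2+\frac{\gamma^3}3+\Big(\frac14+\frac q8\Big)\gamma^4\Big]+O(\gamma^5),$$

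we obtain

$$\frac\Psi s+\ln\delta=\frac{y^2}2-\ln y+\frac{\delta y^3}3+\Big(\frac14+\frac q8\Big)\delta^2+O(\delta^3)=\frac12+\frac\delta3+\frac{q\delta^2}8+O(\delta^3).$$

The logarithmic term in (21) equals $-\frac12\ln2+\delta/4+O(\delta^2)$, and (22) follows.

CASE $m=\Theta(n)$. The objective in (24) has a positive second derivative, so $x_\alpha$ and $K$ are smooth, with $K'(\alpha)=-\ln x_\alpha$. Hence $\gamma=x_\alpha+O(1/n)$ and

$$\Psi=nK(\alpha-1/n)=nK(\alpha)+\ln x_\alpha+O(1/n).$$

This gives (23).

CASE $n=o(m)$. Let $\xi=1-\gamma\le n/s$. Then $k=n(1+O(\xi))$, so $\xi=(n/s)(1+O(n/s))$. Consequently,

$$\begin{aligned}\Psi&=n\ln\frac p\xi-n(1-\xi)+n\ln\Big(1+\frac{q\xi e^{1-\xi}}p\Big)-s\ln(1-\xi)\\&=n\ln\frac{ps}n+\Big(\frac32+\frac{eq}p\Big)\frac{n^2}s+O\Big(\frac{n^3}{s^2}\Big).\end{aligned}$$

The other explicit terms of (21) are $O(n/m)$, as is the cost of replacing $s$ by $m$. Since $n/m\le n^3/m^2+1/n$, this proves (25). □

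## References

[1] M. Drmota, G. I. Shamir, and W. Szpankowski, "Sequential universal modeling for non-binary sequences with constrained distributions," arXiv:2005.10320, 2020.

[2] R. Howard, "Shur type comparison theorems for affine curves with application to lattice point estimates," arXiv:2302.03809, 2023.

[3] T. Mononen and P. Myllymäki, "On the multinomial stochastic complexity and its connection to the birthday problem," in *Proc. Int. Conf. Information Theory and Statistical Learning*, 2008.

[4] F. W. J. Olver, *Asymptotics and Special Functions*. New York: Academic, 1974.

[5] A. Orlitsky and N. Santhanam, "Speaking of infinity," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, pp. 2215–2230, 2004.

[6] V. V. Petrov, *Sums of Independent Random Variables*. Berlin: Springer, 1975. (The classical Fourier method for local limit theorems, adapted in Section IV-B.)

[7] R. Schaaf, "A class of Hamiltonian systems with increasing periods," *J. Reine Angew. Math.*, vol. 363, pp. 96–109, 1985.

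[8] Y. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transmiss.*, vol. 23, pp. 175–186, 1987.

[9] W. Szpankowski, "On asymptotics of certain recurrences arising in universal coding," *Probl. Inf. Transmiss.*, vol. 34, pp. 55–61, 1998.

[10] W. Szpankowski and M. J. Weinberger, "Minimax pointwise redundancy for memoryless models over large alphabets," *IEEE Trans. Inf. Theory*, vol. 58, no. 7, pp. 4094–4104, 2012.

[11] N. M. Temme and E. J. M. Veling, "Asymptotic expansions of Kummer hypergeometric functions with three asymptotic parameters a, b and z," arXiv:2202.12857, 2022.

[12] Q. Xie and A. R. Barron, "Asymptotic minimax regret for data compression, gambling, and prediction," *IEEE Trans. Inf. Theory*, vol. 46, no. 2, pp. 431–445, 2000.

[13] X. Yang and A. R. Barron, "Large alphabet compression and predictive distributions through Poissonization and tilting," arXiv:1401.3760, 2014.
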